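# Clip, Then Average: A Short Convergence Proof for Normalized Gaussian Splatting

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized Gaussian splatting (NGS) predicts a physical field by averaging values carried by Gaussians, each with its own covariance. Jo et al. (2025) state a consistency theorem for NGS with an explicit rate, and derive it through several asymptotic expansions. We give a much shorter proof. Once the error is clipped at 1, a deterministic inequality replaces the random denominator by its mean, and only four elementary bounds on a single sample remain. The theorem cannot be proved verbatim, because it is false as printed: it omits three side conditions, and its rate can fail when the smoothness exceeds two or the Gaussians have very unequal volumes. Under those side conditions, we prove consistency for every smoothness order. We also prove the printed rate for exactly those smoothness orders and bandwidths for which it is true.

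## Introduction

PINGS-X (Jo et al. 2025) super-resolves 4D flow MRI by representing the velocity field as a normalized sum of Gaussians. Its main theorem asserts that this sum converges in probability to the underlying field as the number of Gaussians grows. The rate is expressed through the traces and determinants of the covariances.

The prediction is a ratio of two random sums, and this accounts for the length of the original argument. The numerator is split into signal and noise, and three moments are expanded. The denominator is treated as a density estimator, whose consistency needs a further proof that is omitted. Yet the theorem asserts only an order of magnitude. We therefore ask: *can the rate be obtained without finding the limit or the leading term of either sum?*

We show that it can. Our contributions are as follows.

- **A short proof by clipping.** One inequality bounds the expected clipped error for arbitrary positive amplitudes. Consistency and the rate follow together (Theorem 1), as does the axes-aligned case (Corollary 1).
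- **The exact range of the printed rate.** Whenever Theorem 1 does not give the printed rate, that rate is false for some admissible distribution (Theorem 2).
- **Necessity of the side conditions.** We add three conditions to the printed hypotheses. Two are used in the original proof, and the third controls tails that it neglects. None can simply be deleted.

Only Section B.1 is needed to verify the convergence theorem.

## Related work

**Kernel regression.** With a common covariance, NGS is the estimator of Nadaraya (1964) and Watson (1964). The argument of Jo et al. parallels the textbook treatment of that case (Li and Racine 2007, Chapter 2). Greblicki, Krzyżak, and Pawlak (1984) prove distribution-free consistency at almost every point for a common scalar bandwidth. The cancellation of the linear bias term by symmetry is classical. So is the fact that a nonnegative kernel generally gains nothing from smoothness beyond order two.

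**One bandwidth per sample.** Recursive kernel regression gives each observation its own bandwidth. Ahmad and Lin (1976) use kernels of equal height, as NGS does, while Devroye and Wagner (1980) use kernels of equal mass. Amiri (2012) studies a family containing both. Amiri, Crambes, and Thiam (2014) derive its exact bias and variance for functional covariates, assuming compactly supported kernels and convergent averages of bandwidth ratios. The volume weighting in our bias term has a counterpart in their formulas.

**Moments of ratios.** The closest precedent for our main step comes from self-normalized importance sampling. A weighted average of bounded values is bounded, which allows its denominator to be exchanged for its mean (see Agapiou et al. 2017, Theorem 2.1). For unbounded values, their Theorem 2.3 and Doukhan and Lang (2009) bound moments of the ratio under additional moment conditions.

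**Summary and positioning.** We borrow the exchange of denominators and obtain the boundedness it needs by clipping the error. Clipping costs nothing for a statement in probability. The ingredients are standard; our contribution is their combination into a short proof, together with the corrected statement.

## Preliminaries

### Normalized Gaussian splatting

Let $(\mu,v)$ be a random vector in $\mathbb R^q\times\mathbb R^p$ with $\mathbb E|v|<\infty$, where $|\cdot|$ is the Euclidean norm. Let $\mu$ have density $f$, and write $m(u)=\mathbb E[v\mid\mu=u]$ for the field. Fix a point $x\in\mathbb R^q$.

Given samples $(\mu_i,v_i)$, $i\le N$, and deterministic positive definite matrices $\Sigma_i=\Sigma_i(N)$, set

$$
z_i=\exp\!\Big(-\tfrac12(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)\Big),\qquad t_i=\operatorname{tr}\Sigma_i,\qquad d_i=(\det\Sigma_i)^{1/2}.
$$

We call $d_i$ the volume of the $i$-th Gaussian. For deterministic amplitudes $\alpha_i=\alpha_i(N)>0$, the prediction is

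$$
\widehat v(x)=\frac{\sum_i\alpha_iz_iv_i}{\sum_i\alpha_iz_i}.
$$

The choice $\alpha_i=1$ is **NGS**, as defined by Jo et al. The choice $\alpha_i=1/d_i$ gives the **unit-mass** predictor, which is the one their calculation analyzes (Supplementary A). We treat both at once.

### The printed rate

For smoothness order $\beta$, Theorem 1 of Jo et al. asserts that $\widehat v(x)-m(x)=O_p(R_N)$, where

$$
R_N=\frac1N\sum_i t_i^{\beta/2}+\sqrt{\frac1{N^2}\sum_i\frac1{d_i}}.
$$

We allow any real $\beta>0$. For integer $\beta$, the class $C^\beta$ consists of the $\beta$-times continuously differentiable functions. Otherwise it is the usual Hölder class. Throughout, $b=\min\{\beta,2\}$.

## Proposed method

### Clipping the error

**Motivation.** After centering, the error has the form $S/D$, where $S$ and $D>0$ are sums of independent terms. Moments of $S$ and $D$ are easy to bound. Moments of the ratio are harder, because $D$ may be tiny.

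**Our solution.** Consider $\theta=\min\{1,|S|/D\}$. Since $\theta\le1$ and $\theta D\le|S|$,

$$
\theta\,\mathbb ED\ \le\ \theta D+|D-\mathbb ED|\ \le\ |S|+|D-\mathbb ED|. \tag{1}
$$

The right side contains no ratio, so we may take expectations directly. The resulting bound involves

$$
n=\sum_i\alpha_id_i,\qquad B_N=\frac1n\sum_i\alpha_id_i\,t_i^{b/2},\qquad V_N=\frac1n\sqrt{\sum_i\alpha_i^2d_i}.
$$

**Theorem 1.** *Assume the following.*

- *(i) (Sampling) The pairs $(\mu_i,v_i)$ are independent copies of $(\mu,v)$.*
- *(ii) (Smoothness) $f$ and $m$ are $C^\beta$ near $x$.*
- *(iii) (Bandwidths) $\max_i t_i\to0$ and $N\min_i d_i\to\infty$.*
- *(iv) (Nondegeneracy) $f(x)>0$, and $\mathbb E[|v|^2\mid\mu=u]$ is bounded for $u$ near $x$.*
- *(v) (Tails) Either $\max_i t_i\log(1/d_i)\to0$, or $f(u)\,\mathbb E[|v-m(x)|\mid\mu=u]$ is bounded by a polynomial in $|u|$.*

*Then there is a constant $C$ such that, for all large $N$ and all amplitudes,*

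$$
\mathbb E\min\{1,|\widehat v(x)-m(x)|\}\le C\,(B_N+V_N). \tag{2}
$$

*For both NGS and the unit-mass predictor, $\widehat v(x)\to m(x)$ in probability, with error $O_p(B_N+V_N)$. If $\beta\le2$, the printed rate*

$$
\widehat v(x)-m(x)=O_p(R_N) \tag{3}
$$

*always holds for the unit-mass predictor. It then holds for NGS whenever $\max_i d_i=O(N^{-1}\sum_i d_i)$ or $\max_i t_i=O(\min_i t_i)$.*

The proof is in Supplementary B.1.

**Remark.** Conditions (i)–(iii) are those of Jo et al., whose proof reads (iii) uniformly in $i$ and uses both parts of (iv). Condition (v) is automatic if the $\Sigma_i$ have uniformly bounded condition numbers, since $d_i$ is then comparable to $t_i^{q/2}$. It is also automatic if $\max_i t_i=o(1/\log N)$, since eventually $d_i\ge1/N$. In particular, it holds for all polynomially shrinking bandwidths.

### Axes-aligned Gaussians

PINGS-X uses diagonal covariances, for which the rate can be written in terms of the individual scales.

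**Corollary 1.** *Let $\Sigma_i=\operatorname{diag}(h_{i1}^2,\dots,h_{iq}^2)$ and $\beta\le 2$. In each case where Theorem 1 gives (3),*

$$
\widehat v(x)-m(x)=O_p\Bigg(\frac1N\sum_{i}\sum_{j}h_{ij}^\beta+\sqrt{\frac1{N^2}\sum_i\frac1{h_{i1}\cdots h_{iq}}}\Bigg).
$$

*If (i), (ii) and (iv) hold and $h_{ij}\asymp N^{-1/(2\beta+q)}$ uniformly, both predictors have error $O_p(N^{-\beta/(2\beta+q)})$.*

### The exact range of the printed rate

**Motivation.** Theorem 1 attaches conditions to (3) that the printed statement does not have. We must check that they are not the price of a shorter proof.

**Our solution.** We show that the term $B_N$ is unavoidable. Call a law of $(\mu,v)$ *admissible* if it has a joint density and satisfies (ii), (iv) and (v).

**Theorem 2.** *Fix $\beta>0$, covariances satisfying (iii), and either of the two predictors. Under (i), the rate (3) holds for every admissible law if and only if $B_N=O(R_N)$. In that case it follows from (2).*

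The proof is in Supplementary B.3.

## Results and discussions

### Comparative analysis

The table compares the two arguments. The original also computes leading constants, which the theorem does not assert and which we do not compute.

| Task | Jo et al. (2025) | This paper |
|---|---|---|
| Ratio | Consistency of a density estimator, then division in probability | Inequality (1) |
| Noise | Separated through a regression model with independent errors | Not separated; no noise model |
| Bias | Gradient and Hessian expansion with a higher-order remainder | One reflection $u\mapsto-u$ |
| Variance | Separate expansions for signal and noise | $z_i^2\le z_i$, used once for both sums |
| Smoothness | Computed for $\beta=2$ | All $\beta$ at once |

### Ablation study

We remove each restriction in turn. The first two examples satisfy (iii), and Theorem 2 turns each into an admissible law for which (3) is false.

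**Smoothness above two.** Let $\beta>2$ and $\Sigma_i=h^2I$ with $h=N^{-1/(2\beta+q)}$. Then $B_N=qh^2$, whereas $R_N\asymp h^\beta=o(B_N)$. The two predictors coincide, so (3) fails for both.

**Unequal volumes.** Consider NGS with $q=1$ and $\beta\le2$. Give $\lceil N^{9/10}\rceil$ Gaussians the standard deviation $N^{-1/10}$, and the others $N^{-1/5}$. Each group has total volume asymptotic to $N^{4/5}$, so $B_N\asymp N^{-\beta/10}$. However,

$$
R_N=O\big(N^{-(1+\beta)/10}+N^{-\beta/5}+N^{-2/5}\big)=o(B_N).
$$

**Side conditions.** If $f$ vanishes near $x$, then $m$ can be set to any constant there without changing the law, so consistency cannot be asserted. Without the second-moment condition, (3) can fail even for a common bandwidth. Without (v), consistency can fail even for bounded $v$. The last two examples are in Supplementary B.4.

## Conclusion

Clipping the error reduces the convergence of NGS to the mean and variance of sums of independent terms. The resulting proof covers both normalizations and recovers the rate of Jo et al. for all bandwidths and smoothness orders at which it is valid. In general, the smoothness order must be capped at two, and the bias of NGS must be averaged with weights proportional to volume.

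# Supplementary Material

## A. Clarifications

Three steps in Section B.2 of Jo et al. account for the differences between their statement and ours.

**Normalization.** The error is written there as $\widehat\Psi/\widehat f$, and both sums are expanded with a factor $1/d_i$ in the $i$-th term. The ratio of those sums is the error of the unit-mass predictor. It agrees with the NGS error when the volumes are equal, but not in general.

**Higher smoothness.** The calculation is done for $\beta=2$ and extended by an appeal to longer Taylor expansions. The quadratic term, however, remains in every longer expansion.

**Tails.** The expansions are integrated over all of $\mathbb R^q$, although smoothness is assumed only near $x$. Condition (v) controls the rest of the integral.

## B. Proofs of main theoretical results

Below, $c$ and $C$ denote positive constants that do not depend on $i$, $N$ or the amplitudes. We take $N$ large enough that every $t_i\le1$.

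### B.1 Proof of Theorem 1

Translating $\mu$ and $v$, we may assume $x=0$ and $m(0)=0$. Choose a small ball $U=\{|u|\le\delta\}$, inside the neighborhoods in (ii) and (iv), on which $f\ge f(0)/2$. Put $y_i=z_i\mathbf 1_U(\mu_i)$.

Let $Z$ be standard normal in $\mathbb R^q$ and let $\xi_i=\Sigma_i^{1/2}Z$, so that $|\xi_i|\le\sqrt{t_i}\,|Z|$. As a function of $\mu_i$, the weight $z_i$ is $(2\pi)^{q/2}d_i$ times the density of $\xi_i$. Hence, for bounded or nonnegative $\phi$,

$$
\mathbb E[z_i\phi(\mu_i)]=(2\pi)^{q/2}d_i\,\mathbb E[(f\phi)(\xi_i)]. \tag{4}
$$

**One sample.** We need four bounds.

**(a)** $\mathbb Ey_i\ge c\,d_i$. This follows from (4), since $f\ge f(0)/2$ on $U$ and $\mathbb P(\xi_i\in U)\ge\mathbb P(|Z|\le\delta)$.

**(b)** $\mathbb E[y_i^2(1+|v_i|^2)]\le C d_i$. This follows from $y_i^2\le y_i$ and (4), since $f$ and the conditional second moment are bounded on $U$.

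**(c)** $|\mathbb E[y_iv_i]|\le C d_it_i^{b/2}$. Let $g=fm\mathbf 1_U$. By (ii) and $g(0)=0$, on $U$ the function $g$ is a linear map plus $O(|u|^b)$. Thus $|g(u)+g(-u)|\le C|u|^b$ on $U$, and the left side vanishes off $U$. As $\xi_i$ is symmetric,

$$
|\mathbb Eg(\xi_i)|=\tfrac12\big|\mathbb E[g(\xi_i)+g(-\xi_i)]\big|\le Ct_i^{b/2},
$$

and (4) gives the claim.

**(d)** $\mathbb E[(z_i-y_i)|v_i|]\le C d_it_i$. Under the first alternative in (v), $e^{-\delta^2/(4t_i)}\le d_i$ for all $i$ once $N$ is large. Hence $z_i-y_i\le e^{-\delta^2/(2t_i)}\le d_i\cdot4t_i/\delta^2$, and we use $\mathbb E|v|<\infty$. Under the second, $f(u)\mathbb E[|v|\mid\mu=u]\le C|u|^k$ off $U$ for some $k\ge2$, and (4) gives the bound $Cd_it_i^{k/2}\le Cd_it_i$.

**Clip, then average.** Set

$$
\theta=\min\{1,|\widehat v(0)|\},\quad D=\sum_i\alpha_iy_i,\quad S=\sum_i\alpha_iy_iv_i,\quad T=\sum_i\alpha_i(z_i-y_i)|v_i|.
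$$

Since $D\le\sum_i\alpha_iz_i$, we have $\theta D\le|\sum_i\alpha_iz_iv_i|\le|S|+T$. As in (1), it follows that

$$
\theta\,\mathbb ED\le|D-\mathbb ED|+|S-\mathbb ES|+|\mathbb ES|+T.
$$

Take expectations. By Cauchy–Schwarz, independence and (b), the first two terms contribute at most $C(\sum_i\alpha_i^2d_i)^{1/2}=CnV_N$. By (c), (d) and $t_i\le t_i^{b/2}$, the last two contribute at most $CnB_N$. By (a), $\mathbb ED\ge cn$. This proves (2).

**Reading off the rates.** For the unit-mass predictor, $V_N$ equals the square-root term of $R_N$. For NGS, $V_N=(\sum_id_i)^{-1/2}$ is at most that term, because $N^2\le\sum_id_i\sum_id_i^{-1}$. Also $B_N\le\max_it_i^{b/2}$. In both cases, therefore, $r_N=B_N+V_N\to0$ by (iii).

For fixed $\lambda>0$ we eventually have $\lambda r_N<1$, and then Markov's inequality gives

$$
\mathbb P(|\widehat v(0)|>\lambda r_N)=\mathbb P(\theta>\lambda r_N)\le C/\lambda.
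$$

This proves the rate $O_p(r_N)$, and hence consistency.

Finally, let $\beta\le2$. Then $B_N$ is the average of the $t_i^{\beta/2}$ with weights $\alpha_id_i/n$. These weights equal $1/N$ for the unit-mass predictor. For NGS they are $O(1/N)$ under the first stated condition, while under the second the averaged terms are all comparable. In each case $B_N=O(N^{-1}\sum_it_i^{\beta/2})$, which gives (3). $\square$

### B.2 Proof of Corollary 1

Here $d_i=h_{i1}\cdots h_{iq}$, and $t_i^{\beta/2}\le\sum_jh_{ij}^\beta$ because $\beta/2\le1$. Substituting in (3) gives the first claim. If $h_{ij}\asymp N^{-1/(2\beta+q)}$ uniformly, then (iii) and (v) hold and the volumes are comparable. Both terms of $R_N$ then have order $N^{-\beta/(2\beta+q)}$. $\square$

### B.3 Proof of Theorem 2

We saw that $V_N\le R_N$ for both predictors. So if $B_N=O(R_N)$, Theorem 1 gives (3).

Conversely, suppose (3) holds for every admissible law. We may take $x=0$ and $p=1$; for larger $p$, append independent standard normal coordinates to $v$. Let $\mu$ be uniform on the closed unit ball $U$, and let $v=m(\mu)+\varepsilon$ with $\varepsilon$ an independent standard normal variable. This law is admissible whenever $m$ is continuous on $U$ and $C^\beta$ near $0$. Take such an $m$ with $m(0)=0$.

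Put $D=\sum_i\alpha_iz_i$ and $S=\sum_i\alpha_iz_iv_i=D\,\widehat v(0)$. By (4) and $z_i^2\le z_i$,

$$
\mathbb ED\le Cn,\qquad \operatorname{Var}S\le Cn^2V_N^2\le Cn^2R_N^2.
$$

Together with (3), these show that $S$ and $S-\mathbb ES$ are both $O_p(nR_N)$. Their difference is deterministic, so

$$
\Lambda_N(m):=\frac{\mathbb ES}{nR_N}=\frac1{nR_N}\sum_i\alpha_i\,\mathbb E[z_im(\mu_i)]
$$

is bounded in $N$.

We claim that $\Lambda_N(m_*)$ is bounded for $m_*(u)=|u|^b$. If $\beta\ne1$, then $m_*$ is itself $C^\beta$, and the claim has just been shown.

If $\beta=1$, the $\Lambda_N$ are continuous linear functionals on the Banach space $\{m\in C^1(U):m(0)=0\}$ with norm $\sup_U|\nabla m|$. They are pointwise bounded, so the uniform boundedness principle bounds their norms by one constant $C$. The functions $\sqrt{|u|^2+\eta^2}-\eta$ have norm at most 1 and converge uniformly to $m_*$ as $\eta\downarrow0$. Hence $\Lambda_N(m_*)\le C$ in this case too.

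Let $e_i$ be a unit eigenvector for the largest eigenvalue of $\Sigma_i$. Then $\sqrt{t_i/q}\,|e_i^\top Z|\le|\xi_i|\le|Z|$. By (4) and the rotation invariance of $Z$,

$$
\mathbb E[z_im_*(\mu_i)]\ \ge\ c\,d_it_i^{b/2}\,\mathbb E\big[|Z_1|^b\mathbf 1_{\{|Z|\le1\}}\big].
$$

Summing gives $\Lambda_N(m_*)\ge cB_N/R_N$. Therefore $B_N=O(R_N)$. $\square$

### B.4 Counterexamples without the side conditions

Both examples have $x=0$, $p=1$, $\beta=2$ and a joint density. Both use a common covariance, so the two predictors coincide.

**Without the second moment.** Let $q=1$ and $\Sigma_i=1/N$, so that $R_N\asymp N^{-1/4}$. Let $\mu$ be uniform on $[-1,1]$. Let $v$ be independent of $\mu$ and symmetric stable, with characteristic function $e^{-|s|^{3/2}}$. Then $\mathbb E|v|<\infty$ and $m=0$, and every hypothesis holds except the second-moment bound.

Given the centers, $\widehat v(0)$ has the law of $\rho v$, where

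$$
\rho=\Big(\sum_iz_i^{3/2}\Big)^{2/3}\Big/\sum_iz_i.
$$

Each of these sums has mean of order $N^{1/2}$. Its terms are independent and lie in $[0,1]$, so its variance is at most its mean. By Chebyshev's inequality, $\rho\ge cN^{-1/6}$ with probability tending to one. Thus (3) fails.

**Without the tail condition.** Let $q=2$ and $\Sigma_i=\operatorname{diag}(36/\log N,\ 1/N)$. With probability $1/2$, let $\mu$ be uniform on $[-1,1]^2$ and call it *near*. Otherwise let $\mu=(2+A_1,A_2^2)$, with $A_1,A_2$ independent and uniform on $[0,1]$, and call it *far*. Set $v=\mathbf 1_{\text{far}}+\varepsilon$, with $\varepsilon$ independent and uniform on $[-1/4,1/4]$. Conditions (i)–(iv) hold, and $m(0)=0$.

By (4), the sum of $z_i$ over near centers has mean $O(Nd_1)=O(N^{1/2})$. A far center with $A_2\le N^{-1/4}$ has $z_i\ge e^{-1/2}N^{-1/8}$, and the number of such centers is binomial with mean $N^{3/4}/2$. So the sum of $z_i$ over far centers exceeds $cN^{5/8}$ with probability tending to one.

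The far centers' share of the total weight therefore tends to 1 in probability. Consequently $\mathbb P(\widehat v(0)\ge1/2)\to1$, and consistency fails. $\square$

## C. Limitations and future work

Like the original theorem, our results are pointwise and concern independent samples with deterministic covariances. They do not cover centers, values or covariances fitted by gradient descent, nor the splitting and merging used in PINGS-X. A guarantee for the trained model would need a separate argument.
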